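# Sharp Worst-Case Iteration Bounds for CASNMF in Symmetric Nonnegative Matrix Factorization of Rank at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Symmetric nonnegative matrix factorization (SYM-NMF) is widely used to cluster networks. The algorithm CASNMF of Tian, Luo, Wang, Zheng and Wu solves it one entry at a time by minimizing a local auxiliary function. Its steps were designed to be as long as possible, but no rate of convergence was given. We determine its worst-case speed and how far that speed can be improved, for fixed rank $r\ge2$ and for data and initial matrices of spectral norm at most one. We first prove that CASNMF reaches an $\varepsilon$-stationary point within $O(\varepsilon^{-4})$ sweeps, whatever the size of the matrix. We then construct diagonal matrices and initial values for which it needs $\Omega(\varepsilon^{-4})$ sweeps, in either the row-by-row or the column-by-column order. Adding a positive constant to one quantity in the update lowers the bound to $O(\varepsilon^{-2})$. This order is optimal among entrywise methods that satisfy a sufficient decrease condition: on a family of weighted networks, they all need $\Omega(\varepsilon^{-2})$ sweeps, even with adaptively chosen orders and step sizes.

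*Keywords:* symmetric nonnegative matrix factorization, iteration complexity, lower bound, KKT optimality conditions, local auxiliary function, coordinate descent

## 1. Introduction

Nonnegative matrix factorization represents data by factors that can be read as additive parts [1]. When the data are pairwise similarities or the edge weights of a network, the two factors are naturally taken to be equal, and their columns describe clusters [2]. Given a symmetric, entrywise nonnegative $n\times n$ matrix $A$ and a rank $r$, the resulting problem, SYM-NMF, is

$$\min_{U\in\mathbb R^{n\times r},\ U\ge0} f(U)=\tfrac12\|A-UU^T\|_F^2. \tag{1}$$

Tian et al. [3] proposed the algorithm CASNMF for (1). It accepts indefinite matrices and zero initial values. Since $f$ is quartic in each entry, CASNMF bounds it by a quadratic on an interval around the current value and takes the longest step that this local auxiliary function permits. It is proved in [3] that $f$ does not increase and that a convergent run has a stationary limit. It is also argued that this step makes $f$ decrease as fast as possible. How many iterations are needed, and whether a better auxiliary function would need fewer, are not determined there.

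This study answers both questions in the worst case. Section 2 defines approximate stationarity and reviews earlier results. Section 3 proves upper bounds, Section 4 constructs examples that match them, and Section 5 concludes. For fixed $r\ge2$ and normalized data, the contributions are:

1. In the row-by-row and column-by-column orders, CASNMF needs $\Theta(\varepsilon^{-4})$ sweeps in the worst case over all matrix sizes (Theorems 3 and 4). This is the square of the usual bound for gradient methods.
2. A small change of the update reduces this to $O(\varepsilon^{-2})$, with a constant independent of $n$ (Theorem 3).
3. No entrywise method with sufficient decrease improves on the order $\varepsilon^{-2}$ (Theorem 5). This covers every choice of quadratic local auxiliary function, as well as exact coordinate minimization.

## 2. Approximate KKT conditions and existing results for SYM-NMF

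Write $g(U)=(UU^T-A)U=\frac12\nabla f(U)$. The KKT conditions of (1) are $u_{ik}\ge0$, $g_{ik}\ge0$ and $u_{ik}g_{ik}=0$. Two standard measures of their violation are

$$\operatorname{res}(U)=\|\min(U,g(U))\|_F,\qquad 
\operatorname{Res}(U)=\Big(\sum_{u_{ik}>0}g_{ik}^2+\sum_{u_{ik}=0}\min(g_{ik},0)^2\Big)^{1/2},$$

where the minimum is entrywise. Clearly $\operatorname{res}\le\operatorname{Res}$. We prove upper bounds for $\operatorname{Res}$ and lower bounds for $\operatorname{res}$, so "$\varepsilon$-stationary" may refer to either.

An instance $(A,U^0)$ with $U^0\ge0$ is *normalized* if $\|A\|_2\le1$ and $\|U^0\|_2\le1$. Any instance can be normalized by a scaling $(A,U)\mapsto(\theta^2A,\theta U)$ with $0<\theta\le1$. This multiplies $g$ by $\theta^3$ and $\operatorname{res}$ by at least $\theta^3$.

Besides CASNMF, the entrywise algorithms for (1) include the exact coordinate descent of Vandaele et al. [4] and the sBSUM algorithm of Shi et al. [5]. Their convergence theory concerns the stationarity of limit points. For general nonconvex problems, Cai et al. [6] proved an $O(\varepsilon^{-2})$ bound for proximal cyclic coordinate descent with steps set by fixed Lipschitz constants. Amaral et al. [7] proved an $O(\varepsilon^{-(p+1)})$ bound for regularized coordinate methods of order $p$. Neither result covers CASNMF, whose step sizes can be arbitrarily small or large.

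As for lower bounds, Cartis, Gould and Toint [8] showed that the order $\varepsilon^{-2}$ is essentially attained by steepest descent. Carmon et al. [9] proved that it is optimal for functions with Lipschitz gradients. Sun and Ye [10] obtained lower bounds for cyclic coordinate descent on convex quadratics. The functions in these works are not of the form (1), where only the matrix $A$ can be chosen. We know of no earlier matching bounds for CASNMF, and of no lower bound for (1) that holds for all update orders.

## 3. CASNMF and its iteration complexity

### 3.1. The update and a shifted version

The descent proof in [3] changes one entry at a time, and we read the algorithm accordingly. A *sweep* updates every entry once, using the latest values, and $U^t$ is the matrix after $t$ sweeps. Arithmetic is exact.

**Algorithm 1.** *CASNMF with shift $\mu\ge0$.* To update $u=u_{ik}$, put

$$s=\sum_l u_{lk}^2,\qquad b=a_{ii}-\sum_l u_{il}^2,\qquad g=g_{ik}(U),$$

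$$d=\frac{|g|}{s+\mu},\qquad D=\max\{0,\,-b+u^2+2ud+d^2/2\},\qquad L=s+\mu+D, \tag{2}$$

with $d=0$ if $s+\mu=0$. If $L>0$, replace $u$ by $\max(0,u-g/L)$. Otherwise replace it by $\sqrt b$.

CASNMF, given by formulas (14)–(19) of [3], is the case $\mu=0$. It commutes with the scaling of Section 2. A positive shift resembles Lin's safeguard for multiplicative updates [11].

The weak point of (2) is the radius $d$. Suppose that $\mu=0$, that a column has small norm $\delta$, and that $|g|$ is of order $\delta$. Then $d$ is of order $1/\delta$, and the entry moves by only $O(\delta^3)$.

### 3.2. Proof of the upper bounds

In this subsection the instance is normalized, and $C$ denotes constants that depend only on $r$ and $\mu$. Changing $u$ to $u+\Delta$ changes $f$ by exactly

$$2g\Delta+\big(s-b+u^2+2u\Delta+\Delta^2/2\big)\Delta^2 \tag{3}$$

(see [3, Eq. (25)]). Also, if $s_k$ is the squared norm of column $k$, then

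$$f(U)-\tfrac12\|A\|_F^2=\tfrac12\|U^TU\|_F^2-\operatorname{tr}(U^TAU)\ge\tfrac12\sum_k(s_k-1)^2-\tfrac r2. \tag{4}$$

**Lemma 1.** *No update increases $f$, the total decrease is at most $r$, and always $\|U\|_F\le C$. An update with $L>0$ decreases $f$ by at least $L\Delta^2=\gamma^2/L$, where $\gamma=-L\Delta$. Moreover, $L\le C$ if $\mu>0$, and $L\le C/s$ if $\mu=0$ and $s>0$.*

PROOF. If $L>0$, then $|\Delta|\le d$ and $g\Delta\le-L\Delta^2$. The bracket in (3) is therefore at most $L$, which gives the stated decrease. If $L=0$, then $s=u=g=0$ and (3) equals $-b^2/2$.

The left side of (4) is at most $r/2$ at $U^0$. This bounds the total decrease and every $s_k$. Hence column $k$ of $g(U)$ has norm at most $C\sqrt{s_k}$, and the bounds on $L$ follow from (2). ∎

**Lemma 2.** *Let a sweep take $U$ to $U'$, and let $\hat g_{ik}$ be the value of $g_{ik}$ just before entry $(i,k)$ is updated. Then $\|g(U')-\hat g\|_F\le C\|U'-U\|_F$.*

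PROOF. Put $M=U+U'$ and $Z=|U'-U|$, taken entrywise. Every intermediate matrix $X$ of the sweep satisfies $0\le X\le M$ and $|U'-X|\le Z$. Since $A\ge0$,

$$|g(U')-g(X)|\le AZ+ZM^TM+MZ^TM+MM^TZ$$

entrywise. The right side does not depend on $X$, and its Frobenius norm is at most $(1+3\|M\|_2^2)\|Z\|_F$. ∎

**Theorem 3.** *Run Algorithm 1 on a normalized instance, with any order in each sweep, and let $0<\varepsilon\le1$. Then $\operatorname{Res}(U^t)\le\varepsilon$ for some*

*(a) $t\le C(r,\mu)\,\varepsilon^{-2}$, if $\mu>0$;*

*(b) $t\le C(r)\,\varepsilon^{-4}$, if $\mu=0$.*

PROOF. An update with $L>0$ satisfies $\hat g_{ik}\ge\gamma_{ik}$, with equality if $u'_{ik}>0$. Its entry therefore contributes at most

$$\big(|\gamma_{ik}|+|g_{ik}(U')-\hat g_{ik}|\big)^2 \tag{5}$$

to $\operatorname{Res}(U')^2$.

(a) We follow the standard argument, as in [6]. If a sweep decreases $f$ by $E$, Lemma 1 gives $\|U'-U\|_F^2\le E/\mu$ and $\sum\gamma_{ik}^2\le CE$. By (5) and Lemma 2, $\operatorname{Res}(U')^2\le CE$. One of the first $T$ sweeps has $E\le r/T$, which proves (a).

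(b) Let $0<\tau\le1$. Among the first $C\tau^{-4}$ sweeps there is a block of $r+1$ consecutive sweeps with total decrease at most $\tau^4/(r+2)^2$. While a column has norm at least $\tau$, its updates have $L\ge\tau^2$, so it moves by at most $\tau/(r+2)$ in each sweep of the block. Thus a column that reaches norm $2\tau$ keeps norm at least $\tau$ for the rest of the block.

For each column, discard the sweep of the block, if any, in which its norm first reaches $2\tau$. At least one sweep remains. Throughout that sweep, each column is either always small (norm below $2\tau$) or always large (norm at least $\tau$). Hence $\|U'-U\|_F\le C\tau$.

For a small column, the corresponding column of $g(U')$ has norm at most $C\tau$. For the large columns $L\le C/\tau^2$, so $\sum\gamma_{ik}^2\le C\tau^2$. Now (5) and Lemma 2 give $\operatorname{Res}(U')\le C\tau$. Take $\tau=\varepsilon/C$. ∎

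## 4. Worst-case examples

It suffices to construct both examples for $r=2$. For each further column, append a diagonal block to $A$ and $U^0$. In Section 4.1 use the block $(1)$ for both. In Section 4.2 use $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ for $A$ and $(1,1)^T/\sqrt2$ for $U^0$. All new entries, including the zeros outside the blocks, have $g=0$, and the updates considered below leave them unchanged.

### 4.1. A diagonal matrix on which CASNMF needs $\varepsilon^{-4}$ sweeps

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $r\ge2$ and $0<\varepsilon\le c$, and fix the row-by-row or the column-by-column order. Then there is a normalized instance, with $A$ diagonal, positive definite and of size $O(\varepsilon^{-2})+r$, on which CASNMF satisfies*

$$\min_{i,k}g_{ik}(U^t)<-\varepsilon\qquad\text{for all }0\le t\le c\,\varepsilon^{-4}.$$

*In particular, $\operatorname{res}(U^t)>\varepsilon$ for these $t$.*

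The two columns $x,y$ of $U$ will play different roles. The column $x$ travels along a chain of about $\delta^{-2}$ coordinate vectors and spends about $\delta^{-2}$ sweeps at each. (Chains of saddle points were used to delay gradient descent in [12].) The column $y$ has norm of order $\delta$ and is carried along by $x$, always with one entry in the slow situation described after Algorithm 1.

This motion is unstable. We find it by solving some equations forward in time and others backward, and then applying a fixed point theorem. This device is familiar from topological shadowing [13].

PROOF. Let $\eta>0$ be a sufficiently small absolute constant, and let the integer $m$ be sufficiently large in terms of $\eta$. Constants in $O(\cdot)$ depend on neither. Put

$$\kappa=\eta^{13},\qquad v=\kappa/m,\qquad \delta=\sqrt{\kappa v},\qquad P=\lceil 4\ln(1/\eta)/v\rceil .$$

Label the rows so that they are visited in the order $m,m-1,\dots,0$. Let

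$$A=\operatorname{diag}(\lambda_i),\qquad \lambda_i=1+iv\in[1,1+\kappa].$$

Put $t_j=(j-1)P$ for $1\le j\le m$, and $T=t_m$. Sweep $t$ takes $U^t$ to $U^{t+1}$. If $t_j\le t<t_{j+1}$, we say that it belongs to *period* $j$ and that row $j$ is its *leader*. Whenever a sweep $t$ is discussed, $j$ denotes its leader.

**Step 1. A box of candidate trajectories.** Put $\beta_1=0$. Let $\mathcal B$ be the box of the following parameters, where $0\le t<T$.

| Parameter | Range |
|---|---|
| $\beta_2,\dots,\beta_m$ | $[-\eta,\eta]$ |
| $\alpha_i^t$, for $i\ne j$ | $[1/4,5/4]$ if $i<j$, and $[1/4,3]$ if $i>j$ |
| $e^t$ | $[-v/10,v/10]$ |
| $q_i^t$, for $i>j$ | $[0,2/3]$ if $t=t_j$, and $[0,1]$ otherwise |
| $p^t$, for $t\ne t_{j+1}-1$ | $[0,\eta^2\delta/P]$ |

To each point of $\mathcal B$ we associate matrices $U^t=(x^t,y^t)$ for $0\le t\le T$. Write

$$S_i^t=\sum_{l>i}(x_l^{t+1})^2+\sum_{l\le i}(x_l^t)^2$$

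for the squared norm of the first column just before its entry $i$ is updated. Define positive vectors $x^t$ by

$$(x_i^{t_i})^2=\tfrac12+\beta_i\quad(i\ge1),\qquad x_i^{t+1}=x_i^t\exp\big((i-j)v\alpha_i^t\big)\quad(i\ne j), \tag{6}$$

$$\|x^0\|^2=1,\qquad S_{j-1}^t=\lambda_j+e^t. \tag{7}$$

Equations (6), read backward, determine $x_i^t$ for $i\ge1$ and $t\le t_i$. Then (7) determines $x_0^0$. Going forward, (7) determines the new entry $x_j^{t+1}$ of the leader, and (6) determines the new entries with $i<j$. Step 2 shows that the required square roots exist.

For the second column, put $Y^t=y_j^t/x_j^t$ and

$$y_j^t=\delta-\sum_{\tau=t}^{t_{j+1}-2}p^\tau,\qquad y_i^t=0\quad(i<j),\qquad y_i^t=q_i^tY^tx_i^t\quad(i>j). \tag{8}$$

Finally, let $y_m^T=\delta$, let $y_i^T=0$ for $i<m$, and put $Y^T=\delta/x_m^T$.

**Step 2. Estimates valid on the whole box.** As long as the construction is defined, (7) gives $(x_i^{t_{i+1}})^2\le\frac12+2\eta$. By (6),

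$$(x_i^t)^2\le(\tfrac12+2\eta)\cdot\begin{cases}\exp(-v(t_i-t)/2),&t\le t_i,\\ \exp(-v(t-t_{i+1})/2),&t\ge t_{i+1}.\end{cases} \tag{9}$$

Since $\exp(-vP/4)\le\eta$, for $t_j\le t\le t_{j+1}$ we obtain

$$\sum_{|i-j|\ge2}|i-j|(x_i^t)^2=O(\eta^2),\qquad (x_{j-1}^t)^2+(x_{j+1}^t)^2\le\tfrac12+O(\eta). \tag{10}$$

Thus (7) assigns a value of at least $\frac12-O(\eta)$ to $(x_0^0)^2$ and to each $(x_j^{t+1})^2$. By induction on $t$, the trajectory is well defined and depends continuously on the parameters.

Equations (7) and (9) also give

$$(x_{j-1}^{t_j})^2=\tfrac12-\beta_j+O(\eta^2)\qquad(1\le j\le m). \tag{11}$$

Because $\alpha_{j-1}^t\le5/4$, throughout period $j$ we have

$$(x_{j-1}^t)^2\ge(\tfrac12-O(\eta))\exp(-5vP/2)\ge\eta^{10}/3. \tag{12}$$

Next we follow the squared norm of the first column. Each update of a leader resets it by (7). A row $i\ne j$ changes it by $2(i-j)v\alpha_i^t(x_i^t)^2(1+O(\kappa))$. By (9) and (10):

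- The rows with $|i-j|\ge2$ contribute $O(\eta^2v)$ per sweep in total absolute value.
- Row $j-1$ contributes between $-(5/4+O(\eta))v$ and $0$. In the last sweep of a period it contributes only $O(\eta^2v)$.
- Row $j+1$ contributes $O(v)$, and the leader is the next row visited.

In particular, period $j$ starts with a squared norm within $v/10+O(\eta^2v)$ of $\lambda_j-v$. Consequently,

$$|S_{j-1}^t-\lambda_j|\le0.1v,\qquad -1.4v\le S_i^t-\lambda_j\le0.2v\quad(i\ne j),\qquad S_j^t=\lambda_j+O(v). \tag{13}$$

It follows that $\|x^t\|^2=1+O(\kappa)$ and that $x_i^{t+1}/x_i^t=1+O(\kappa)$ for every $i$, including the leader.

For the second column, (8) gives

$$(1-\eta^2)\delta\le y_j^t\le\delta,\qquad \delta/2\le Y^t\le2\delta,\qquad 0\le y_i^t\le Y^tx_i^t. \tag{14}$$

The ratio $Y^{t+1}/Y^t$ is $1+O(\kappa)$, except in the last sweep of a period, where it is $1+O(\eta)$ by (11).

**Step 3. New parameters for the first column.** Overwrite the entries of $U^t$ by those of $U^{t+1}$ in the prescribed order. Let $(\tilde x,\tilde y)$ be the matrix just before a given entry is overwritten. We want the CASNMF update at $(\tilde x,\tilde y)$ to return exactly the new entry. To this end we define a map $\Phi$ on $\mathcal B$, marking its components with hats.

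Note first that $\|\tilde y\|^2=O(\delta^2)$ by (14). Also $\|\tilde y\|^2\ge\delta^2/2$, because in the last sweep of a period $y_{j+1}$ is overwritten before $y_j$ is set to zero. So neither column vanishes, and the update is continuous at all these matrices.

For the entry $x_i$, (14) and $\delta^2=\kappa v$ give

$$g=(S_i^t-\lambda_i)x_i^t+\langle\tilde x,\tilde y\rangle\tilde y_i=\big(S_i^t-\lambda_i+O(\kappa v)\big)x_i^t.$$

Hence $d=O(\kappa)$ and $L=\max\{1,2(x_i^t)^2\}+O(\kappa)$. The update returns

$$\hat x_i=x_i^t\Big(1+\frac{\lambda_i-S_i^t+O(\kappa v)}{L}\Big).$$

If $i\ne j$, then $L=1+O(\eta)$, and we define

$$\hat\alpha_i^t=\frac{\ln(\hat x_i/x_i^t)}{(i-j)v}=(1+O(\eta))\frac{\lambda_i-S_i^t}{(i-j)v}+O(\kappa).$$

By (13), the last fraction lies in $[0.8,2.4]$ for $i>j$, in $[0.9,1.1]$ for $i=j-1$, and in $[0.3,1.1]$ for $i\le j-2$. So $\hat\alpha_i^t$ lies in its range.

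If $i=j$, then $L=2(x_j^t)^2(1+O(\eta))$, and we define

$$\hat e^t=S_j^t+\hat x_j^2-(x_j^t)^2-\lambda_j=O(\eta v).$$

This also lies in its range. The equations $\hat\alpha_i^t=\alpha_i^t$ and $\hat e^t=e^t$ say exactly that $\hat x_i=x_i^{t+1}$ for all $i$.

**Step 4. New parameters for the second column.** For the entry $y_i$, put $s=\|\tilde y\|^2$ and $H_i=\sum_{l\ne i}\tilde x_l\tilde y_l$. Then

$$g=\tilde x_iH_i-(\lambda_i-\tilde x_i^2-s)\,y_i^t. \tag{15}$$

Suppose that $i>j$, or that $i=j$ and the sweep is not the last of its period. Then $\tilde y_l\le(1+O(\kappa))Y^tx_l^t$ for all $l\ne i$. This follows from Step 2, except for entries already overwritten in a last sweep. Those have $l\ge j+2$, and the bound follows from $q_l^{t+1}\le2/3$. Since $\tilde y_l=0$ for $l<j$, we obtain

$$H_i\le Y^t\big(1-(x_i^t)^2-(x_{j-1}^t)^2+O(\kappa)\big). \tag{16}$$

There are four cases.

*Case (I): $i<j$.* Here $y_i^t=0$ and $g\ge0$, so the update returns $0=y_i^{t+1}$.

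*Case (II): $i>j$.* Here $\lambda_i-\tilde x_i^2\ge1/3$. Define

$$\hat q_i^t=\frac{\tilde x_iH_i+s\,y_i^{t+1}}{(\lambda_i-\tilde x_i^2)\,Y^tx_i^t}.$$

By (14) and (16), $0\le\hat q_i^t\le1-(x_{j-1}^t)^2+O(\kappa)$. This is at most $1$ by (12), and at most $2/3$ when $t=t_j$ by (11).

If $\hat q_i^t=q_i^t$, then (15) becomes $g=s(y_i^t-y_i^{t+1})$. Thus $d=O(\delta)$, while $b\ge1/3-O(\delta^2)$. Hence $D=0$, and the update returns $y_i^{t+1}$.

*Case (III): $i=j$, and the sweep is not the last of its period.* By (12), (15) and (16),

$$g\le-y_j^t\big((x_{j-1}^t)^2-O(\kappa)\big)\le-\eta^{10}\delta/4. \tag{17}$$

For large $m$ this gives $d=|g|/s\ge3$, and so $D\ge d^2/2-\lambda_j\ge d^2/4$. Define $\hat p^t$ as the increase made by the update. Then

$$0\le\hat p^t\le\frac{4s^2}{|g|}=O(\eta^{-10}\delta^3)=O(\eta^3v\delta).$$

Since $vP\le4\ln(1/\eta)+1$, this is at most $\eta^2\delta/P$. If $\hat p^t=p^t$, the update returns $y_j^{t+1}$.

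*Case (IV): $i=j$, and the sweep is the last of its period.* Here $y_j^t=\delta$. Write $\beta=\beta_{j+1}$. By (10), (11) and (14),

$$\tilde x_j^2=\tfrac12-\beta+O(\eta^2),\qquad H_j=\delta\Big(\sqrt{\tfrac12+\beta}+O(\eta^2)\Big).$$

Therefore

$$N:=\lambda_j-\tilde x_j^2-\tilde x_jH_j/\delta=\tfrac12+\beta-\sqrt{\tfrac14-\beta^2}+O(\eta^2)=\beta+O(\eta^2).$$

Define $\hat\beta_{j+1}=\beta-N$. This is $O(\eta^2)$, so it lies in its range. If $\hat\beta_{j+1}=\beta$, then $N=0$, and (15) gives $g=s\delta$. As in Case (II), $D=0$, and the update returns $0=y_j^{t+1}$.

**Step 5. Conclusion.** We have defined a continuous map $\Phi:\mathcal B\to\mathcal B$. By Brouwer's theorem it has a fixed point. By Steps 3 and 4, the associated trajectory is a run of CASNMF.

The derivation of (16) and (17) also applies to $(\tilde x,\tilde y)=(x^t,y^t)$ with $i=j$, for every $t<T$, since no entry has then been overwritten. So $g(U^t)$ has an entry at most $-\eta^{10}\delta/4$ for all $t<T$.

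Scaling with $\theta=1/2$ normalizes the instance and divides $g$ by $8$. Recall that $\delta=\kappa/\sqrt m$, and take the largest $m$ with $\eta^{10}\delta/32>\varepsilon$. Then $m=\Theta(\varepsilon^{-2})$ and $T=(m-1)P\ge m(m-1)$, which proves the theorem. ∎

### 4.2. A network on which entrywise descent needs $\varepsilon^{-2}$ sweeps

In this subsection $A$ has zero diagonal, so it is the adjacency matrix of a weighted network without loops. Then $-b\ge u^2$, and the bracket in (3) is at least $s$. In particular, $f$ is convex in each entry.

**Definition.** Let $0<\sigma\le1$. A *$\sigma$-descent run* is a sequence of single-entry updates that keep $U\ge0$ and satisfy

$$f(\text{before})-f(\text{after})\ge\sigma(s-u^2)\Delta^2. \tag{18}$$

The updates are grouped into sweeps, in each of which every entry is updated at most once.

Here $s-u^2$ is the squared norm of the rest of the column, which makes (18) invariant under scaling. Orders and steps may depend on the whole instance and on the history of the run.

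The following methods satisfy (18) with $\sigma=1$:

- Algorithm 1 does, for every $\mu\ge0$, by Lemma 1.
- Minimizing any quadratic local auxiliary function over the nonnegative part of its interval does. Such a function touches $f$ from above, so its second derivative is at least $2s$.
- Exact coordinate minimization [4] does, since the second derivative of $f$ in that entry is everywhere at least $2(s-u^2)$. For a zero diagonal, sBSUM [5] coincides with it.

Smaller values of $\sigma$ allow over-relaxation.

**Theorem 5.** *For every $\sigma\in(0,1]$ there is $c_\sigma>0$ with the following property. For $r\ge2$ and $0<\varepsilon\le c_\sigma$, there is a normalized instance, with $A$ of zero diagonal and of size $O(\varepsilon^{-2})+2r$, on which every $\sigma$-descent run satisfies*

$$\operatorname{res}(U^t)>\varepsilon\qquad\text{for all }0\le t\le c_\sigma\varepsilon^{-2}.$$

As with the chain functions of [9], progress must travel along a path. Here it is held back by the competition between two nearly parallel nonnegative columns.

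PROOF. Choose $w>0$ small in terms of $\sigma$, and then $\xi>0$ small in terms of $w$. Let $m\ge3$ and $h=\xi/\sqrt m$. Constants in $O(\cdot)$ are absolute.

**Step 1. The network.** Put

$$W_0=\begin{pmatrix}1&1\\w&0\\0&w\end{pmatrix},\qquad B=W_0W_0^T,\qquad A_0=\begin{pmatrix}0&B\\B&0\end{pmatrix},\qquad W^*=\frac1{\sqrt2}\begin{pmatrix}W_0\\W_0\end{pmatrix}.$$

The network has six *anchor* nodes with adjacency matrix $A_0$, and a path on nodes $1,\dots,m$ with edge weights $w$. Join every path node to the first two anchors with weight $\sqrt2h$. Double the weight between node $1$ and the second anchor. Join node $m$ to the third anchor with weight $\sqrt2h$.

Let $W$ and $V$ consist of the anchor rows and the path rows of $U$. Write row $i$ of $V$ as $h(x_i,z_i)$. The initial values are $W=W^*$ and $(x_i,z_i)=(0,z^*)$, where $z^*=1+2w$.

**Step 2. The anchors stay near $W^*$.** Let $f_0(W)=\frac12\|A_0-WW^T\|_F^2$. Split $W$ into its upper and lower halves $W_1,W_2$, and put $W_\pm=(W_1\pm W_2)/\sqrt2$. Since $B$ is positive semidefinite, expansion gives

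$$f_0(W)\ge\tfrac12\|B\|_F^2+\tfrac12\|B-W_+W_+^T\|_F^2+\tfrac12\|W_-^TW_-\|_F^2,$$

with equality if $W_-=0$. In a nonnegative solution of $W_+W_+^T=B$, the last two rows are orthogonal. This forces $W_+=W_0$ up to a swap of columns. So the only nonnegative minimizers of $f_0$ are $W^*$ and its swapped copy, which is at distance $2w$.

Let $\Pi$ and $F$ be the path block and the path–anchor block of $A$. Up to an additive constant,

$$f(U)=f_0(W)+\Big[\operatorname{tr}(VW^TWV^T)+\tfrac12\|V^TV\|_F^2-\operatorname{tr}(V^T\Pi V)-2\operatorname{tr}(V^TFW)\Big].$$

Here $\|\Pi\|_2\le2w$ and $\|F\|_F=O(\xi)$, and the bracket is initially $O(\xi^2)$.

If $\|W-W^*\|_F\le w^2$, the nonnegative matrix $W^TW$ has diagonal entries at least $0.9$. Since $V\ge0$, the bracket is then at least $\frac12\|V\|_F^2-O(\xi^2)$. For small $\xi$, independent of $m$, it follows that $f(U)>f(U^0)$ whenever $U\ge0$ and $\|W-W^*\|_F=w^2$.

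By convexity in each entry, $f\le f(U^0)$ on the segments joining successive matrices of the run. Hence $\|W-W^*\|_F<w^2$ at all times, and $\|V\|_F^2=O(\xi^2)\le w^2$. In particular, all four entries of $U^TU$ are $1+O(w^2)$.

**Step 3. Updates on the path.** Put $(x_0,z_0)=(1,0)$ and $(x_{m+1},z_{m+1})=(0,1)$. Write the row of $g(U)$ at path node $i$ as $h(g_i^x,g_i^z)$. As long as all $x_l,z_l\le3$, Step 2 gives

$$\begin{aligned}
g_i^x&=x_i+z_i-1-w-w(x_{i-1}+x_{i+1})+O(w^2),\\
g_i^z&=x_i+z_i-1-w(z_{i-1}+z_{i+1})+O(w^2).
\end{aligned} \tag{19}$$

By (3) and (18), an update on the path satisfies $-2g\Delta\ge(1+\sigma-O(w^2))\Delta^2$. Hence

$$\Delta=-\omega g\quad\text{for some }\omega\in[0,\,2-\sigma/2]. \tag{20}$$

Since $g_i^x\ge x_i-3/2$, the new value of $x_i$ is at most $\max(x_i,3-x_i)\le3$. The same holds for $z_i$. So (19) is valid throughout the run.

**Step 4. Changes travel at bounded speed.** Put

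$$\rho_i=\max\{x_i,\ |z_i-z^*|-w/2\}\in[0,3]\quad(1\le i\le m),\qquad \rho_{m+1}=0.$$

For $2\le i\le m$, let $E=\rho_i+w(\rho_{i-1}+\rho_{i+1})$. By (19),

$$g_i^x\ge-E,\qquad |g_i^z-(z_i-z^*)|\le E+O(w^2).$$

An update of $x_i$ therefore leaves $x_i\le3E$. An update of $z_i$ leaves

$$|z_i-z^*|\le|1-\omega|\,w/2+O(\omega w^2)+3E\le w/2+3E,$$

because $1-|1-\omega|\ge\omega\sigma/4$ by (20). In both cases the new $\rho_i$ is at most $3E$.

We claim that after $t$ sweeps,

$$\rho_i\le R_i:=3\cdot20^{\,t+1-i}.$$

This holds for $t=0$, and it always holds for $i=1$. Assume it after $t$ sweeps. During the next sweep, as long as all $\rho_l\le20R_l$, we have $w(\rho_{i-1}+\rho_{i+1})\le401wR_i\le R_i/4$. The first update in row $i$ then leaves $\rho_i\le15R_i/4$, and the second leaves $\rho_i\le12R_i$. So the bounds $20R_l$ are never exceeded, and the claim follows. In particular,

$$x_m\le3/20\qquad\text{for }t\le m-2. \tag{21}$$

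**Step 5. Near a stationary point the whole path has changed.** Suppose that $\operatorname{res}(U)\le hw^2$ at some time. Then $g_i^x,g_i^z\ge-w^2$ for $1\le i\le m$. Moreover, $x_i>w^2$ implies $g_i^x\le w^2$, and likewise for $z_i$.

By (19), the first fact gives $x_i+z_i\ge1-O(w)$. The second, applied to the larger of $x_i$ and $z_i$, then gives $x_i+z_i=1+O(w)$. This also holds for $i=0$ and $i=m+1$.

If $z_{i-1}\le w^2$, then

$$g_i^z-g_i^x=w+w(x_{i-1}-z_{i-1})+w(x_{i+1}-z_{i+1})+O(w^2)\ge w-O(w^2).$$

Hence $g_i^z>w^2$, which forces $z_i\le w^2$. Starting from $z_0=0$, we obtain $z_m\le w^2$, and so $x_m=1+O(w)$. By (21), this cannot happen for $t\le m-2$.

Thus $\operatorname{res}(U^t)>\xi w^2/\sqrt m$ for all $t\le m-2$. Scaling with $\theta=1/2$ normalizes the instance and costs at most a factor $8$. Taking $m=\lfloor(\xi w^2/(8\varepsilon))^2\rfloor$ completes the proof. ∎

## 5. Conclusions

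For normalized instances of fixed rank $r\ge2$ and unrestricted size, CASNMF needs $\Theta(\varepsilon^{-4})$ sweeps in the worst case, in either standard order. The loss comes from its treatment of columns of small norm. Any fixed positive shift reduces the complexity to $\Theta(\varepsilon^{-2})$. No other quadratic local auxiliary function, update order or exact coordinate minimization can lower this exponent. A faster method would have to update several entries together or give up the decrease condition (18).

These are worst-case results in exact arithmetic. The initial values in Theorem 4 are finely tuned, and the theorem says nothing about random initialization. Its proof also uses the positive diagonal of $A$. For matrices with zero diagonal, our results place the exponent of CASNMF between $2$ and $4$, and its exact value remains open.
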